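\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CAT}{\textup{CAT}}
\DeclareMathOperator{\Fix}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[The Mann iteration for metrically nonspreading mappings]
{Asymptotic centers and the Mann iteration for metrically nonspreading
mappings in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Kohsaka's theorem on the Mann iteration for a
metrically nonspreading self-mapping of an Hadamard space. For step sizes
$\alpha_n\in(0,1]$ with divergent sum, the theorem says that the iteration
is bounded exactly when a fixed point exists, and that it is then
$\Delta$-convergent to a fixed point if $\inf_n\alpha_n(1-\alpha_n)>0$.
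Both parts come from one lemma on the asymptotic center of the image
sequence. A separate argument shows that the condition
$\inf_n\alpha_n(1-\alpha_n)>0$ can be dropped.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The zeros of a maximal monotone operator are the fixed points of its
resolvent. With such resolvents in mind, Kohsaka and Takahashi~\cite{KT}
introduced nonspreading mappings in Banach spaces, and Kohsaka~\cite{K14}
studied the Mann iteration~\cite{Mann} for them. The metric version of
their definition calls a self-mapping $T$ of a metric space $(X,d)$
\emph{metrically nonspreading} if
\begin{equation}\label{eq:ns}
 2d(Tx,Ty)^2\le d(Tx,y)^2+d(Ty,x)^2 \qquad (x,y\in X).
\end{equation}
In an Hadamard space this class contains the metric projections onto
nonempty closed convex sets, but its members need not be continuous;
see~\cite[Section~3]{K}. Writing $\Fix(T)$ for the fixed point set of $T$,
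we can state Kohsaka's theorem as follows.

\begin{theorem}[{\cite[Theorem~5.3]{K}}]\label{thm:main}
Suppose that $T$ is a metrically nonspreading self-mapping of an Hadamard
space $X$. Take $x_1\in X$ and numbers $\alpha_n\in(0,1]$ with
$\sum_{n=1}^\infty\alpha_n=\infty$, and put
\begin{equation}\label{eq:mann}
 x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nTx_n \qquad (n\in\N).
\end{equation}
\begin{enumerate}
\item[(i)] The sequence $\{x_n\}$ is bounded if and only if
$\Fix(T)\neq\emptyset$.
\item[(ii)] If $\Fix(T)\neq\emptyset$ and $\inf_n\alpha_n(1-\alpha_n)>0$,
then $\{x_n\}$ is $\Delta$-convergent to a fixed point of $T$.
\end{enumerate}
\end{theorem}

The main difficulty is to produce a fixed point in~(i), since
$d(x_n,Tx_n)$ is not known in advance to tend to zero. For $\alpha_n=1$
one can use the asymptotic center of the orbit, in the manner of
Edelstein~\cite{Edelstein}; see~\cite[Theorem~4.2]{K} and the earlier
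result of Naraghirad, Wong, and Yao~\cite[Lemma~4.7]{NWY}. For
nonexpansive mappings, Leu\c{s}tean~\cite[Theorem~3.6]{Leustean} used
asymptotic centers to obtain the analogue of~(i) for three classes of step
sizes, each with its own argument.

The only earlier proof of Theorem~\ref{thm:main} known to us is the one
in~\cite{K}. It obtains~(i) from a telescoping estimate for the function
\[
 z\longmapsto\limsup_n\frac{1}{\alpha_1+\dots+\alpha_n}
 \sum_{k=1}^n\alpha_kd(Tx_k,z)^2,
\]
together with a theorem of Kimura and Kohsaka~\cite[Theorem~4.1]{KK} by
which this function has a unique minimizer. Part~(ii) uses a second fixed
point argument, in the form of a demiclosedness principle, and a criterion
on subsequential $\Delta$-limits from~\cite{KK}.

Our purpose is to prove Theorem~\ref{thm:main} with a single fixed point
argument and without weighted means. The point is to take the ordinary
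asymptotic center of the \emph{image} sequence $\{Tx_n\}$. If a ball
eventually contains $Tx_n$, then~\eqref{eq:mann} draws $x_n$ toward that
ball, and so
\[
 \limsup_n d(x_n,z)\le\limsup_n d(Tx_n,z) \qquad (z\in X).
\]
For a bounded sequence, this one-sided comparison already forces the
center of $\{Tx_n\}$ to be fixed (Lemma~\ref{lem:key}). The same lemma,
applied to subsequences, gives~(ii). Apart from completeness, the proof
uses only the basic $\CAT(0)$ inequality~\eqref{eq:cn}.

The proof of Theorem~\ref{thm:main} is finished in Section~\ref{sec:mann}.
In Section~\ref{sec:steps} we add a further argument that yields the
following sharper form of~(ii), which we have not seen in the literature.

\begin{theorem}\label{thm:steps}
Let $X$, $T$, $\{\alpha_n\}$, and $\{x_n\}$ be as in
Theorem~\ref{thm:main}, the only conditions on the step sizes being
$\alpha_n\in(0,1]$ and $\sum_{n=1}^\infty\alpha_n=\infty$. If
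$\Fix(T)\ne\emptyset$, then $d(x_n,Tx_n)\to0$ and $\{x_n\}$ is
$\Delta$-convergent to a fixed point of $T$.
\end{theorem}

For $\alpha_n=1$, Theorems~\ref{thm:main}(i) and~\ref{thm:steps} give the
existence and convergence theorems for the Picard iteration
in~\cite[Theorems~4.2 and~4.8]{K}. Section~\ref{sec:app} records the
consequence for monotone operators.

\section{Preliminaries}\label{sec:pre}

We write $\N=\{1,2,\dots\}$. An \emph{Hadamard space} is a complete
$\CAT(0)$ space; see~\cite{Bacak} for background. Two points $x,y$ of such
a space $X$ are joined by a unique geodesic. For $\alpha\in[0,1]$, the
symbol $(1-\alpha)x\oplus\alpha y$ stands for the point of this geodesic
at distance $\alpha d(x,y)$ from $x$ and $(1-\alpha)d(x,y)$ from $y$.
Every $z\in X$ satisfies
\begin{equation}\label{eq:cn}
 d\bigl((1-\alpha)x\oplus\alpha y,z\bigr)^2
 \le(1-\alpha)d(x,z)^2+\alpha d(y,z)^2-\alpha(1-\alpha)d(x,y)^2.
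\end{equation}

For a bounded sequence $\{u_n\}$ in $X$ and a point $z\in X$, put
\[
 r(z,\{u_n\})=\limsup_n d(u_n,z)^2=\Bigl(\limsup_n d(u_n,z)\Bigr)^2.
\]
A minimizer of $r(\,\cdot\,,\{u_n\})$ is an \emph{asymptotic center} of
$\{u_n\}$. The next fact is standard, and we include its usual proof.

\begin{lemma}[{\cite[Proposition~7]{DKS}}]\label{lem:center}
A bounded sequence $\{u_n\}$ in an Hadamard space has exactly one
asymptotic center.
\end{lemma}

\begin{proof}
Put $g=r(\,\cdot\,,\{u_n\})$ and $m=\inf g$. By~\eqref{eq:cn},
\[
 m\le g\bigl(\tfrac12y\oplus\tfrac12z\bigr)
 \le\tfrac12g(y)+\tfrac12g(z)-\tfrac14d(y,z)^2
\]
for all $y$ and $z$. So there is at most one minimizer, and every
minimizing sequence is Cauchy. The limit of such a sequence is a
minimizer, because $\sqrt g$ is $1$-Lipschitz.
\end{proof}

A bounded sequence is \emph{$\Delta$-convergent} to $p$ if $p$ is the
asymptotic center of each of its subsequences~\cite{KP,Lim}.

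\section{Fixed points as asymptotic centers}\label{sec:fixed}

In this section, $T$ is a metrically nonspreading self-mapping of an
Hadamard space $X$. Taking square roots in~\eqref{eq:ns} gives
$\sqrt2\,d(Tx,Ty)\le d(Tx,y)+d(Ty,x)$. Hence, by the triangle inequality,
\begin{equation}\label{eq:bdd}
 (\sqrt2-1)\,d(Tx,Ty)\le d(Ty,y)+d(Ty,x) \qquad (x,y\in X).
\end{equation}
Keeping $y$ fixed, we see that $T$ maps bounded sequences to bounded
sequences; this recovers~\cite[Lemma~5.2]{K}.

The following lemma is modeled on~\cite[Lemma~4.1]{K}, which concerns the
center of $\{u_n\}$ and assumes equalities between upper limits. Passing
to the center of $\{Tu_n\}$ makes an inequality sufficient.

\begin{lemma}\label{lem:key}
If $\{u_n\}$ is a bounded sequence in $X$ with
\begin{equation}\label{eq:compare}
 r(z,\{u_n\})\le r(z,\{Tu_n\}) \qquad (z\in X),
\end{equation}
then the asymptotic center $p$ of $\{Tu_n\}$ is a fixed point of $T$.
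\end{lemma}

\begin{proof}
The function $g=r(\,\cdot\,,\{Tu_n\})$ is finite by~\eqref{eq:bdd}.
Take upper limits in
\[
 2d(Tu_n,Tp)^2\le d(Tu_n,p)^2+d(u_n,Tp)^2
\]
and apply~\eqref{eq:compare} with $z=Tp$. The result is
$2g(Tp)\le g(p)+g(Tp)$, that is, $g(Tp)\le g(p)$. So $Tp=p$ by
Lemma~\ref{lem:center}.
\end{proof}

Convergence now follows by a familiar argument for Fej\'er monotone
sequences; compare~\cite{ALL} and~\cite[Section~4]{BLL}.

\begin{corollary}\label{cor:conv}
Let $\{x_n\}$ be a bounded sequence in $X$ such that $d(x_n,Tx_n)\to0$ and
$\{d(x_n,u)\}$ converges for every $u\in\Fix(T)$. Then $\{x_n\}$ is
$\Delta$-convergent to a fixed point of $T$.
\end{corollary}

\begin{proof}
Let $q$ be the asymptotic center of a subsequence $\{x_{n_i}\}$. Since
$d(x_n,Tx_n)\to0$, we have
$r(\,\cdot\,,\{x_{n_i}\})=r(\,\cdot\,,\{Tx_{n_i}\})$, and
Lemma~\ref{lem:key} gives $q\in\Fix(T)$. Thus $\{d(x_n,q)\}$ converges, and
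\[
 r(q,\{x_n\})=r(q,\{x_{n_i}\})\le r(z,\{x_{n_i}\})\le r(z,\{x_n\})
 \qquad (z\in X).
\]
So $q$ is the asymptotic center of $\{x_n\}$, whichever subsequence was
chosen.
\end{proof}

\section{Boundedness and convergence of the Mann iteration}\label{sec:mann}

It remains to check the hypotheses of Lemma~\ref{lem:key} and
Corollary~\ref{cor:conv} for the sequence~\eqref{eq:mann}. The first check
is a standard estimate for recursive inequalities; compare~\cite{Xu}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $\{x_n\}$ is bounded, so that $\{Tx_n\}$ is bounded too. Let
$z\in X$ and $c>r(z,\{Tx_n\})$, and choose $N$ with $d(Tx_n,z)^2\le c$ for
$n\ge N$. For these $n$, inequality~\eqref{eq:cn} and induction give
\[
 d(x_{n+1},z)^2-c\le(1-\alpha_n)\bigl(d(x_n,z)^2-c\bigr)
 \le\bigl(d(x_N,z)^2-c\bigr)\prod_{k=N}^n(1-\alpha_k).
\]
The product tends to $0$ because $\sum_k\alpha_k=\infty$, and so
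$r(z,\{x_n\})\le c$. Hence $\{x_n\}$ satisfies~\eqref{eq:compare}, and $T$
has a fixed point by Lemma~\ref{lem:key}.

Conversely, assume that $\Fix(T)\ne\emptyset$ and let $u$ be any fixed
point. Putting $y=u$ in~\eqref{eq:ns} gives $d(Tx,u)\le d(x,u)$ for all
$x$. By~\eqref{eq:cn},
\begin{equation}\label{eq:fejer}
 \alpha_n(1-\alpha_n)\,d(x_n,Tx_n)^2\le d(x_n,u)^2-d(x_{n+1},u)^2 .
\end{equation}
Thus $\{d(x_n,u)\}$ is nonincreasing, hence convergent, and $\{x_n\}$ is
bounded. This proves~(i). If also $\inf_n\alpha_n(1-\alpha_n)>0$,
then~\eqref{eq:fejer} gives $d(x_n,Tx_n)\to0$, and~(ii) follows from
Corollary~\ref{cor:conv}.
\end{proof}

\section{Convergence for step sizes with divergent sum}\label{sec:steps}

This section is devoted to Theorem~\ref{thm:steps}. We begin with a
criterion for $d(x_n,Tx_n)\to0$. For a bounded orbit of $T$, this
conclusion is known from a lemma of Suzuki on double
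sequences~\cite[Lemma~11]{Suzuki}; see~\cite[Lemma~4.6]{K}. We start from
the same inequality between pairs of terms and reduce it to the convexity
of a single bounded sequence.

\begin{lemma}\label{lem:regular}
Let $T$ be a metrically nonspreading self-mapping of a metric space, and
let $\{x_n\}$ be a bounded sequence in that space. Suppose that some
$\sigma\colon\N\to\N$ satisfies $\sigma(n)\to\infty$ and
$d(x_n,Tx_{\sigma(n)})\to0$. Then $d(x_n,Tx_n)\to0$.
\end{lemma}

\begin{proof}
Let $\sigma^k$ be the $k$th iterate of $\sigma$, and put
\[
 s_k=\limsup_n d(x_n,x_{\sigma^k(n)})^2 \qquad (k=0,1,2,\dots).
\]
The sequence $\{s_k\}$ is bounded and $s_0=0$. Fix $k\ge1$ and
apply~\eqref{eq:ns} to $x_{\sigma(n)}$ and $x_{\sigma^{k+1}(n)}$. As
$n\to\infty$, the images of these points are at distance $o(1)$ from $x_n$
and $x_{\sigma^k(n)}$, respectively. Since $\{x_n\}$ is bounded, we get
\[
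 2d(x_n,x_{\sigma^k(n)})^2
 \le d(x_n,x_{\sigma^{k+1}(n)})^2+d(x_{\sigma(n)},x_{\sigma^k(n)})^2+o(1).
\]
Because $\sigma(n)\to\infty$, taking upper limits gives
$2s_k\le s_{k+1}+s_{k-1}$. So the differences $s_{k+1}-s_k$ are
nondecreasing, and $s_k\ge ks_1$ for all $k$. Boundedness forces $s_1=0$.

Thus $d(x_n,x_{\sigma(n)})\to0$, and therefore
$d(Tx_{\sigma(n)},x_{\sigma(n)})\to0$. Inequality~\eqref{eq:bdd} is valid
in every metric space. With $x=x_n$ and $y=x_{\sigma(n)}$ it gives
$d(Tx_n,Tx_{\sigma(n)})\to0$, whence $d(x_n,Tx_n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
By~\eqref{eq:fejer}, Corollary~\ref{cor:conv}, and
Lemma~\ref{lem:regular}, it suffices to find a mapping $\sigma$ as in that
lemma. For the Picard iteration, $\sigma(n)=\max\{n-1,1\}$ will do. In
general, put
\[
 \delta_n=d(x_n,Tx_n),\qquad
 b_n=\alpha_n(1-\alpha_n)\delta_n^2,\qquad
 \rho_n=\inf_{k\in\N}\Bigl(d(x_n,Tx_k)+\frac1k\Bigr).
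\]
Then $\sum_nb_n<\infty$ by~\eqref{eq:fejer}. We claim that $\rho_n\to0$.

Since $d(x_{n+1},x_n)=\alpha_n\delta_n$ and
$d(x_{n+1},Tx_n)=(1-\alpha_n)\delta_n$, we have
\[
 \rho_{n+1}\le\rho_n+\alpha_n\delta_n
 \qquad\text{and}\qquad
 \rho_{n+1}\le(1-\alpha_n)\delta_n+\frac1n .
\]
Combining these with the weights $1-\alpha_n$ and $\alpha_n$ gives
\[
 \rho_{n+1}\le(1-\alpha_n)\rho_n+2\alpha_n(1-\alpha_n)\delta_n
 +\frac{\alpha_n}{n}.
\]
Let $\varepsilon>0$ and $n\ge N\ge1/\varepsilon$. As
$2\delta_n\le\varepsilon+\delta_n^2/\varepsilon$, we obtain by induction
\begin{align*}
 \rho_{n+1}-2\varepsilon
 &\le(1-\alpha_n)(\rho_n-2\varepsilon)+\frac{b_n}{\varepsilon}\\
 &\le(\rho_N-2\varepsilon)\prod_{k=N}^n(1-\alpha_k)
 +\frac1\varepsilon\sum_{k=N}^nb_k .
\end{align*}
Hence $\limsup_n\rho_n\le2\varepsilon+\varepsilon^{-1}\sum_{k\ge N}b_k$.
Letting $N\to\infty$ and then $\varepsilon\to0$ proves the claim.

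Now choose $\sigma(n)\in\N$ with
$d(x_n,Tx_{\sigma(n)})+1/\sigma(n)<\rho_n+1/n$. Then $\sigma(n)\to\infty$
and $d(x_n,Tx_{\sigma(n)})\to0$, as required.
\end{proof}

\section{An application to monotone operators}\label{sec:app}

We close with the consequence for resolvents. Let $X$ be an Hadamard
space. Its dual $X^*$, introduced by Ahmadi Kakavandi and
Amini~\cite{AKA}, can be identified with the set of functions on
$X\times X$ of the form
\[
 [t\overrightarrow{xy}](p,q)
 =\frac t2\bigl(d(x,q)^2+d(y,p)^2-d(x,p)^2-d(y,q)^2\bigr),
\]
where $t\in\R$ and $x,y\in X$. An operator $A\colon X\to2^{X^*}$ is
\emph{monotone} if $u^*(v,u)\ge v^*(v,u)$ for all $u^*\in Au$ and
$v^*\in Av$. It satisfies the \emph{range condition} if every $x\in X$
admits a point $u$ with $[\overrightarrow{ux}]\in Au$.

Let $A$ have both properties. For $[\overrightarrow{ux}]\in Au$ and
$[\overrightarrow{vy}]\in Av$, monotonicity reads
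\[
 2d(u,v)^2+d(u,x)^2+d(v,y)^2\le d(u,y)^2+d(v,x)^2 .
\]
The case $x=y$ shows that $u$ is determined by $x$, so the
\emph{resolvent} $J_Ax=u$ is well defined. It satisfies~\eqref{eq:ns}, and
its fixed points are the zeros of $A$, that is, the points $u$ with
$0\in Au$. These facts are due to Khatibzadeh and
Ranjbar~\cite[Theorem~3.9]{KR}. Theorems~\ref{thm:main}
and~\ref{thm:steps} therefore give the corollary on the Mann iteration
in~\cite[Section~6]{K} without the condition
$\inf_n\alpha_n(1-\alpha_n)>0$.

\begin{corollary}
Suppose that $A$ is a monotone operator on an Hadamard space $X$ and
satisfies the range condition. Take $x_1\in X$ and $\alpha_n\in(0,1]$ with
$\sum_{n=1}^\infty\alpha_n=\infty$, and put
$x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nJ_Ax_n$. Then $\{x_n\}$ is bounded
if and only if $A$ has a zero, and in that case $\{x_n\}$ is
$\Delta$-convergent to a zero of $A$.
\end{corollary}

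\end{document}
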